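# Perpetual Motion in Gradient Systems with Off-Manifold Forces

Claude

*Autonomous unpublished manuscript*

## Abstract

The reaction–diffusion system $u_t=\Delta u-\nabla V(u)$ on $\mathbb R^N$ dissipates energy at every point, so one expects its bounded solutions to relax. Gallay and Slijepčević confirmed this for $N\le 2$, where every such solution has an equilibrium in its $\omega$-limit set. We show that this statement is false for autonomous systems in every dimension $N\ge3$. We construct real-analytic potentials and bounded solutions whose $\omega$-limit set is a quasi-periodic two-torus, or a mixing horocycle flow, and contains no equilibrium. With potentials of any finite smoothness, every smooth flow on a closed manifold can be reproduced exactly. The proofs confine the values of the solution to a submanifold and then choose the gradient of $V$ in the normal directions, an idea taken from the manipulation of gradient explanations. Our examples are optimal in the space dimension, the order of the dissipation and the number of frequencies.

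## 1 Introduction

Many models of phase transitions and pattern formation have the form
$$u_t=\Delta u-\nabla V(u),\qquad u(x,t)\in\mathbb R^m .$$
On a bounded domain the energy is a Lyapunov function, and all limit states of a bounded solution are equilibria. On $\mathbb R^N$ the energy of a bounded solution is usually infinite. One may still hope that an observer who watches a bounded region will see the motion slow down, at least along some sequence of times.

This is true for $N\le2$ (Gallay & Slijepčević, 2001; 2015). The proof uses the fact that too little energy can arrive from infinity, and it breaks down in higher dimensions. To our knowledge, the following question has remained open.

> For $N\ge3$, must the $\omega$-limit set of every bounded solution of an autonomous gradient system contain an equilibrium?

We answer it in the negative. In fact, from dimension three on, any smooth flow on a closed manifold can be hidden inside a gradient system.

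Our starting point comes from machine learning. Anders et al. (2020) observed that the values of a classifier on its data manifold fix only the tangential part of its gradient. The normal part can be chosen at will, and redundant features create more normal directions. We let the potential play the role of the classifier and the range of the solution that of the data. We first choose the motion and then append components until the tangential part of the required force is a gradient. The rest of the force is supplied off the manifold.

Our contributions are the following:

- For every $N\ge3$ we construct analytic gradient systems with compact invariant sets that contain no equilibrium. The construction also covers damped wave systems (Theorem 2).
- We show that arbitrary target dynamics, including chaotic ones, occur exactly (Theorem 3).
- We show that the examples are extremal. They attain the largest possible order of dissipation, and their two frequencies cannot be reduced to one (Section 3).

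The method needs several components. We do not settle the scalar case $m=1$.

### 1.1 Related Works

Gallay & Slijepčević (2001; 2015) developed the theory of formally gradient systems on unbounded domains. For $N\le2$ they excluded nonstationary periodic orbits and proved convergence to the set of equilibria on average in time. They also gave counterexamples in higher dimensions, in a class of equations whose nonlinearity may depend explicitly on $x$. Our equations are invariant under all Euclidean motions, and our solutions are bounded together with their derivatives.

For autonomous equations, it is known that $\omega$-limit sets can contain nonstationary states (Eckmann & Rougemont, 1998; Poláčik & Yanagida, 2014); see the survey of Poláčik (2017). In all examples known to us, they contain equilibria as well. Zelik (2003) proved that these systems have zero spatio-temporal entropy in every dimension. We find that their temporal entropy can be positive.

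Theorem 1 below is the Euclidean form of the extension theorem of Anders et al. (2020). The combination of such an extension with Nash's embedding theorem, and its encoding by one-forms, is due to Tao (2017). He used it to embed flows in conservative systems, namely potential wells and wave equations on tori. For dissipative equations on a torus, the energy forbids this. Our new ingredient is a compact state manifold that carries a steady influx of energy from infinity.

### 1.2 Gradient Systems

Fix $\mu\ge0$ and consider
$$\mu u_{tt}+u_t=\Delta u-\nabla V(u),\qquad x\in\mathbb R^N, \tag{1}$$
with $V\in C^2(\mathbb R^m)$. This is the reaction–diffusion system if $\mu=0$ and a damped wave system if $\mu>0$.

A *bounded solution* is a $C^2$ solution that is bounded together with its derivatives up to order two. It is *entire* if it is defined for all $t\in\mathbb R$. Its *state* $[u](t)$ is $u(\cdot,t)$ if $\mu=0$, and $(u,u_t)(\cdot,t)$ otherwise. States carry the topology of locally uniform convergence. The *$\omega$-limit set* consists of the limits of $[u](t_j)$ along sequences $t_j\to\infty$. An *equilibrium* is the state of a time-independent solution.

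We write $\langle x\rangle=(1+|x|^2)^{1/2}$. A closed manifold is compact and has no boundary.

## 2 Manipulation of Dynamics

### 2.1 Mathematical Background

Let $S$ be a manifold and $U,F:S\to\mathbb R^m$. We write $F\cdot dU$ for the one-form $\sum_a F^a\,dU^a$. If $U$ is an embedding, this form records the tangential part of the force $F$.

**Theorem 1.** *Let $U:S\to\mathbb R^m$ be an embedding. Let $F:S\to\mathbb R^m$ and $v:S\to\mathbb R$ be supported in a compact set $K$, and suppose that*
$$F\cdot dU=dv .$$
*Then there is $V:\mathbb R^m\to\mathbb R$ with $V\circ U=v$ and $\nabla V\circ U=F$. More precisely:*

1. *If $F,v\in C^k$ and $U\in C^{k+1}$, where $2\le k\le\infty$, then $V$ can be taken in $C^k_c$, with support in any given neighbourhood of $U(K)$.*
2. *If $S$ is closed and all data are real analytic, then $V$ can instead be taken real analytic.*

We also need embeddings with prescribed tangential data.

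**Lemma 1.** *Let $W_0,\dots,W_N$ be vector fields and $\eta_0,\dots,\eta_N$ one-forms on a closed Riemannian manifold $S$. Suppose the matrix $G_{ab}=\eta_a(W_b)$ is everywhere symmetric and positive definite. Then there is an embedding $U:S\to\mathbb R^m$ with*
$$W_aU\cdot dU=\eta_a,\qquad a=0,\dots,N.$$
*It is $C^r$ if the data are $C^r$, where $3\le r\le\infty$, and analytic if they are analytic.*

Both statements are proved in Appendix A.1.

Finally, let $\mathcal L_W$ denote the Lie derivative along a vector field $W$. Since $\mathcal L_W\,dU=d(WU)$, the product rule gives
$$W^2U\cdot dU=\mathcal L_W(WU\cdot dU)-\tfrac12\,d|WU|^2 . \tag{2}$$

### 2.2 Dynamics Manipulation: Theory

We use flows that are conjugate to slowed-down copies of themselves.

**Assumption:** $M$ is a closed analytic Riemannian manifold with analytic vector fields $A,B$ and an analytic one-form $\beta$ such that
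$$[A,B]=B,\qquad \beta(A)=0,\qquad\beta(B)=1,\qquad \mathcal L_A\beta=-\beta . \tag{3}$$

Let $a_s$ and $b_t$ be the flows of $A$ and $B$. Then (3) implies
$$(a_s)_*B=e^{-s}B,\qquad a_s^*\beta=e^{-s}\beta. \tag{4}$$
Section 2.3 gives two examples.

**Theorem 2.** *Let $N\ge3$ and $\mu\ge0$, and assume (3). There are an integer $m$, a potential $V:\mathbb R^m\to\mathbb R$ and bounded entire solutions $u_p$ of (1), indexed by $p\in M$, with the following properties.*

1. *The map $p\mapsto[u_p](0)$ is a homeomorphism onto its image, and $[u_p](t)=[u_{b_tp}](0)$.*
2. *For all $p$, $x$ and $t$,*
$$|\partial_tu_p(x,t)|^2=\frac{N+(N-2)|x|^2}{(1+|x|^2)^2}. \tag{5}$$

*In particular, no $u_p$ has an equilibrium in its $\omega$-limit set. The potential can be chosen either real analytic or smooth with compact support.*

**Proof:** *The state manifold.* Let
$$S=\mathbb T^N\times\mathbb S^N\times M .$$
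We denote its points by $(\psi,(y,\varepsilon),p)$, where $\psi\in\mathbb R^N/\mathbb Z^N$, $y\in\mathbb R^N$ and $|y|^2+\varepsilon^2=1$. The vector fields
$$E_i=\varepsilon\sum_j(\delta_{ij}-y_iy_j)\,\partial_{y_j}-\varepsilon^2y_i\,\partial_\varepsilon$$
are tangent to $\mathbb S^N$. On $S$ we define
$$D_i=\partial_{\psi_i}+E_i+\varepsilon y_iA,\qquad Y=\varepsilon B .$$

Consider the map
$$J:\mathbb R^N\times M\to S,\qquad J(x,p)=\Big(x\bmod\mathbb Z^N,\ \frac{(x,1)}{\langle x\rangle},\ a_{\log\langle x\rangle}\,p\Big).$$
Along $J$ we have $\varepsilon=\langle x\rangle^{-1}$ and $\partial_i\log\langle x\rangle=\varepsilon y_i$. Differentiating and using (4), we obtain
$$dJ(\partial_{x_i})=D_i,\qquad dJ(B)=Y,\qquad J^*\beta=\langle x\rangle^{-1}\beta . \tag{6}$$

Given a map $U:S\to\mathbb R^m$, set $u_p(x,t)=U(J(x,b_tp))$. By (6), these functions solve (1) provided that
$$\nabla V\circ U=F:=\sum_iD_i^2U-YU-\mu Y^2U . \tag{7}$$
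By Theorem 1, it suffices to find an analytic embedding $U$ for which $F\cdot dU$ is exact.

*Lie derivatives.* From (3) we get
$$[D_i,Y]=-\varepsilon^2y_iB+\varepsilon^2y_i[A,B]=0,\qquad \beta(D_i)=0,\qquad \mathcal L_{D_i}\beta=-\varepsilon y_i\beta .$$
Put $\kappa=\mathcal L_Y\beta$. The field $Y$ commutes with $D_i$ and $B$, and it annihilates all functions of $(y,\varepsilon)$. Hence
$$\kappa(D_i)=\kappa(B)=0,\qquad\mathcal L_{D_i}\kappa=-\varepsilon y_i\kappa .$$
The forms $d\psi_j$ are invariant under $D_i$ and $Y$.

*The embedding.* Define
$$Q=N-2|y|^2,\qquad P_{ij}=2\delta_{ij}+\frac{y_iy_j+\varepsilon^2\delta_{ij}}{N-1},$$
and
$$\eta_i=\sum_jP_{ij}\,d\psi_j+y_i(\beta+\mu\kappa),\qquad \eta_0=\sum_jy_j\,d\psi_j+Q\beta . \tag{8}$$
Evaluating $\eta_1,\dots,\eta_N,\eta_0$ on $D_1,\dots,D_N,B$ gives the symmetric matrix
$$\begin{pmatrix}P&y\\y^{T}&Q\end{pmatrix}.$$
We have $P\ge2I$ and $|y|\le1$. Because $N\ge3$, we also have $Q\ge1$. Therefore
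$$Q-y^TP^{-1}y\ge\tfrac12, \tag{9}$$
and the matrix is positive definite. Lemma 1 provides an analytic embedding $U$ with
$$D_iU\cdot dU=\eta_i,\qquad YU\cdot dU=\varepsilon\eta_0 .$$

*The tangential force.* On $\mathbb S^N$ one computes
$$\sum_iE_iy_i=\varepsilon(N-|y|^2),\qquad \sum_iE_i(y_iy_j)=\varepsilon y_j(N-1+2\varepsilon^2),\qquad E_j(\varepsilon^2)=-2\varepsilon^3y_j .$$
The last two identities give $\sum_iE_iP_{ij}=\varepsilon y_j$. The first gives $\sum_i(E_iy_i-\varepsilon y_i^2)=\varepsilon Q$. It follows that
$$\sum_i\mathcal L_{D_i}\eta_i=\varepsilon\sum_jy_j\,d\psi_j+\varepsilon Q(\beta+\mu\kappa)=\varepsilon\eta_0+\mu\,\mathcal L_Y(\varepsilon\eta_0). \tag{10}$$

Now apply (2) to each $D_i$ and to $Y$. By (10), only the exact terms remain:
$$F\cdot dU=dv,\qquad v=-\tfrac12\operatorname{tr}P+\tfrac\mu2\,\varepsilon^2Q .$$
Theorem 1 yields a potential satisfying (7).

*The conclusions.* Every derivative of $u_p$ is a smooth function on the compact manifold $S$, evaluated at $J(x,b_tp)$, and is thus bounded. The map $p\mapsto[u_p](0)$ is continuous. It is injective because $u_p(0,0)$ determines $p$. Since $M$ is compact, property 1 follows.

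Moreover, $|YU|^2=\varepsilon^2Q$, which is (5). The states $[u_p](0)$ therefore form a compact invariant set without equilibria, and this set contains the $\omega$-limit set of every $u_p$. $\square$

**Intuition:** Energy flows inward along $-u_t\cdot\nabla u=-x/\langle x\rangle^2$. The amount deposited at each point is the right-hand side of (5). The motion must slow down like $1/|x|$, and yet it must stay synchronized with the motion at the origin. The flow $a_s$ reconciles these demands. It acts as an infinite train of reduction gears, all of which fit into one compact manifold. This compactness allows a single potential to serve at all distances.

### 2.3 Dynamics Manipulation: Examples

**Quasi-periodic motion:** On $\mathbb R^3$ with coordinates $(\xi_1,\xi_2,\sigma)$, let
$$A=\partial_\sigma,\qquad B=e^\sigma\partial_{\xi_1},\qquad\beta=e^{-\sigma}d\xi_1 .$$
These satisfy (3). Put $\tau=3+2\sqrt2$ and
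$$\Gamma=\{(k+l\sqrt2,\ k-l\sqrt2):k,l\in\mathbb Z\}.$$
The lattice $\Gamma$ is preserved by $\operatorname{diag}(\tau,\tau^{-1})$. Let $M$ be the quotient of $\mathbb R^3$ by the translations in $\Gamma$ and by the map
$$(\xi_1,\xi_2,\sigma)\mapsto(\tau\xi_1,\tau^{-1}\xi_2,\sigma+\log\tau).$$
This is a closed three-manifold. The objects $A,B,\beta$ and the metric $e^{-2\sigma}d\xi_1^2+e^{2\sigma}d\xi_2^2+d\sigma^2$ descend to it.

On the invariant torus $\{\sigma=0\}$, the flow $b_t$ is linear. It is minimal there because no nonzero vector of $\Gamma$ lies on the $\xi_1$-axis.

**Mixing motion:** Let $M$ be the unit tangent bundle of a closed hyperbolic surface, viewed as a left quotient of $\mathrm{PSL}_2(\mathbb R)$. Take the left-invariant fields
$$A=\begin{pmatrix}1/2&0\\0&-1/2\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\1&0\end{pmatrix},$$
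and let $\beta$ be the member of the dual coframe that corresponds to $B$. Since $[A,B]=B$ and $[A,C]=-C$, condition (3) holds. Here $b_t$ is the horocycle flow, which is minimal (Hedlund, 1936) and mixing for Haar measure (see Marcus, 1978).

Applying Theorem 2 to these examples answers the question of the introduction.

**Corollary 1.** *For every $N\ge3$ and $\mu\ge0$, some system (1) with analytic potential has a bounded solution whose $\omega$-limit set is a two-torus carrying an irrational linear flow. Another such system has a bounded solution whose $\omega$-limit set carries a horocycle flow, and hence a mixing invariant probability measure. Neither set contains an equilibrium.*

For smooth potentials, $m=63$ components suffice in all dimensions. Indeed, for $N=3$ the manifold $S$ has dimension nine and embeds isometrically in $\mathbb R^{63}$ (Günther, 1991). The resulting solutions can be extended as constants in any further space variables.

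### 2.4 Dynamics Manipulation: Arbitrary Targets

The incoming energy can also drive a motion of our choice.

**Theorem 3.** *Let $N\ge3$, $\mu=0$ and $2\le k<\infty$. Let $\varphi_t$ be a smooth flow on a closed manifold $Z$, and let $h:\mathbb R^N\times Z\to\mathbb R^\ell$ be a smooth, compactly supported target. Then there are $m$, a potential $V\in C_c^k(\mathbb R^m)$ and bounded entire solutions $u_{p,z}$ of (1), indexed by $(p,z)\in\mathbb T^2\times Z$, whose first $\ell$ components equal*
$$h(x,\varphi_tz)\qquad\text{for all }x\text{ and }t .$$
*The map $(p,z)\mapsto[u_{p,z}](0)$ is a homeomorphism onto a compact invariant set. It conjugates the product of an irrational linear flow and $\varphi_t$ to the evolution under (1).*

The proof is in Appendix A.2. For example, any bounded orbit of a smooth ordinary differential equation can be displayed exactly on a ball: cut off the vector field and regard it as a field on a large torus $Z$. If $\varphi_t$ has positive topological entropy, so does the gradient system on this invariant set.

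## 3 Robust Properties

We now turn to two restrictions that hold for every potential. Both follow from the local energy identity
$$\partial_te=\operatorname{div}(u_t\cdot\nabla u)-|u_t|^2,\qquad e=\tfrac\mu2|u_t|^2+\tfrac12|\nabla u|^2+V(u). \tag{11}$$

### 3.1 Robust Properties: Dissipation

The following bound is essentially due to Gallay & Slijepčević (2001; 2015). Let $u$ be a bounded solution and $\zeta$ a compactly supported Lipschitz function. Multiply (11) by $\zeta^2$, integrate, and use
$$2|\zeta||\nabla\zeta||u_t||\nabla u|\le\tfrac12\zeta^2|u_t|^2+2|\nabla\zeta|^2|\nabla u|^2.$$
Since $e$ is bounded, this gives
$$\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int\zeta^2|u_t|^2\,dx\,dt\le4\|\nabla u\|_\infty^2\int|\nabla\zeta|^2dx .$$

Take $\zeta=1$ on the ball of radius $R$. For $N\le2$ the right-hand side can be made arbitrarily small, which is the source of relaxation in those dimensions. For $N\ge3$ it bounds the mean dissipation in the ball by $CR^{N-2}$. By (5), our solutions attain this order as $R\to\infty$.

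### 3.2 Robust Properties: Periodic Orbits

The next statement shows that two frequencies are the minimum in Corollary 1. It also shows that some additional factor, such as $\mathbb T^2$, is needed in Theorem 3.

**Theorem 4.** *In every dimension, a bounded time-periodic solution of (1) is time-independent.*

**Proof:** Let $T$ be a period, $\bar u(x)$ the time average of $u$, and $w=u-\bar u$. For $0<\delta\le1$ put $\zeta=e^{-\delta\langle x\rangle}$, so that $|\nabla\zeta|\le\delta\zeta$. Write $\|f\|^2=\int_0^T\!\int\zeta|f|^2$.

Integrate (11) against $\zeta$ over one period. As $u_t$ has zero time average, we may replace $\nabla u$ by $\nabla w$ in the flux. Hence
$$\|u_t\|\le\delta\|\nabla w\|. \tag{12}$$

Next, test (1) with $\zeta w$. As $w$ has zero time average, we may replace $\Delta u$ by $\Delta w$, and $\nabla V(u)$ by $\nabla V(u)-\nabla V(\bar u)$. Let $L$ be a Lipschitz constant of $\nabla V$ on a ball containing the range of $u$. We obtain
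$$\|\nabla w\|^2\le\mu\|u_t\|^2+\delta\|w\|\|\nabla w\|+L\|w\|^2 .$$

Wirtinger's inequality gives $\|w\|\le\frac T{2\pi}\|u_t\|$. Thus $\|\nabla w\|\le C\|u_t\|$ with $C$ independent of $\delta$. For $\delta<1/C$, inequality (12) forces $u_t=0$. $\square$

## 4 Conclusion

For autonomous systems on $\mathbb R^N$, a gradient structure guarantees an equilibrium in the $\omega$-limit set of every bounded solution exactly when $N\le2$. In higher dimensions it still excludes periodic orbits, but it allows quasi-periodic, mixing and chaotic motion. As with gradient explanations, the reason is that being a gradient constrains a vector field along a submanifold only in the tangential directions.

Two questions remain. The scalar equation has no normal directions to exploit, so it needs a different method. We also do not know whether Theorem 3 holds with $k=\infty$.

## A Proofs

### A.1 Theorem 1 and Lemma 1

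We use two classical results.

- **Isometric embedding.** A closed manifold with a $C^r$ metric, $3\le r\le\infty$, has a $C^r$ isometric embedding in some $\mathbb R^m$ (Nash, 1956). The same holds in the analytic category (Greene & Jacobowitz, 1971).
- **Cartan's Theorem B.** Coherent real-analytic sheaves on $\mathbb R^m$ have vanishing first cohomology (Cartan, 1957).

**Proof of Theorem 1:** Let $O$ be a tubular neighbourhood of $U(S)$, with $C^k$ projection $\pi:O\to S$ satisfying $\pi\circ U=\mathrm{id}$. Define
$$V_0(q)=v(\pi q)+F(\pi q)\cdot\big(q-U(\pi q)\big).$$
At $q=U(s)$ we have $V_0=v(s)$ and
$$dV_0=F(s)\cdot dq+(dv-F\cdot dU)\circ d\pi=F(s)\cdot dq .$$

For part 1, multiply $V_0$ by a smooth cutoff that equals one near $U(K)$ and has compact support in the intersection of $O$ with the given neighbourhood. At the remaining points of $U(S)$, both $V_0$ and $\nabla V_0$ vanish, so the required identities are preserved.

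For part 2, note that $V_0$ is analytic. Let $\mathcal O$ be the sheaf of analytic functions on $\mathbb R^m$ and $\mathcal I$ the ideal sheaf of $U(S)$. Then $\mathcal I^2$ is coherent, and $V_0$ defines a global section of $\mathcal O/\mathcal I^2$. By Theorem B, this section lifts to an analytic function $V$ on $\mathbb R^m$. It agrees with $V_0$ to first order along $U(S)$. $\square$

**Proof of Lemma 1:** Let $g_*$ be the given metric and $(G^{ab})$ the inverse of $(G_{ab})$. Set
$$\Pi\xi=\xi-\sum_{a,b}G^{ab}\eta_a(\xi)W_b,\qquad g=\sum_{a,b}G^{ab}\eta_a\otimes\eta_b+g_*(\Pi\,\cdot,\Pi\,\cdot).$$
If $g(\xi,\xi)=0$, then all $\eta_a(\xi)$ vanish and $\xi=\Pi\xi=0$. So $g$ is a Riemannian metric. Since $\Pi W_a=0$, we have $g(W_a,\cdot)=\eta_a$. Any isometric embedding of $(S,g)$ has the required property. $\square$

### A.2 Theorem 3

Let $M$ be the first example of Section 2.3 and $X$ the generator of $\varphi_t$. We work on
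$$\Sigma=\mathbb R^N\times M\times Z,\qquad\text{with}\quad W=B+X,\quad \mathcal H=\Delta_x-W .$$
On $\Sigma$ we have $\beta(W)=1$, $\beta(\partial_i)=0$ and $\mathcal L_{\partial_i}\beta=0$. We will append three blocks of components to $h$ so that $\mathcal U=(h,w_1,w_2,w_3)$ satisfies $\mathcal H\mathcal U=\nabla V(\mathcal U)$.

Choose $R$ such that $h$ is supported in $\{|x|<R\}$. Fix smooth functions $\chi_0,\chi:\mathbb R^N\to[0,1]$ as follows. The function $\chi_0$ is not identically zero and is supported in $\{|x|<R\}$. The function $\chi$ is radial, equals one for $|x|\le R$, and vanishes for $|x|\ge R+1$. Put $r=k+4$.

**Step 1: a block that remembers $z$.** Let $\iota$ be a smooth embedding of $Z$ in a Euclidean space, and let $\rho(\cdot,s)=e^{s\Delta}\chi_0$. Define
$$w_1(x,z)=\int_0^\infty e^{-\Lambda s}\rho(x,s)\,\iota(\varphi_{-s}z)\,ds .$$
There are constants $C,c$ with $\|\iota\circ\varphi_{-s}\|_{C^r}\le Ce^{cs}$. So for $\Lambda>c$, the map $w_1$ is $C^r$ with bounded derivatives. Integration by parts in $s$ gives
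$$\mathcal Hw_1=\Lambda w_1-\chi_0\iota . \tag{13}$$

We claim that for large $\Lambda$, the map $w_1(x,\cdot)$ embeds $Z$ whenever $|x|\le R+2$. Divide it by $\int_0^\infty e^{-\Lambda s}\rho(x,s)\,ds$. For fixed $s_0>0$, this integral is at least $c(s_0)e^{-\Lambda s_0/2}$, because $\rho$ is bounded below by a positive constant on $\{|x|\le R+2\}\times[s_0/3,s_0/2]$. The times $s\ge s_0$ contribute $O(e^{-(\Lambda-c)s_0})$ to both integrals, in $C^1(Z)$. Since $s_0$ is arbitrary, the quotient tends to $\iota$ in $C^1(Z)$ as $\Lambda\to\infty$, uniformly for $|x|\le R+2$. Embeddings of $Z$ form a $C^1$-open set, which proves the claim.

Fix such a $\Lambda$. The term $\Lambda w_1$ in (13) is already a gradient. The tangential force that remains from $h$ and $w_1$ is
$$\gamma=\mathcal Hh\cdot dh-\chi_0\iota\cdot dw_1 .$$
This is a $C^{r-1}$ one-form supported in $\{|x|<R\}$.

**Step 2: a block that cancels $\gamma$.** Put $\gamma_i=\gamma(\partial_i)$. For a constant $\lambda>0$, let
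$$\theta_i=\lambda\,dx_i+\gamma_i\beta,\qquad\theta_0=\Big(\lambda+\sum_i\partial_i\gamma_i\Big)\beta+\gamma .$$
Then
$$\theta_i(\partial_j)=\lambda\delta_{ij},\qquad\theta_i(W)=\theta_0(\partial_i)=\gamma_i,\qquad\theta_0(W)=\lambda+\sum_i\partial_i\gamma_i+\gamma(W).$$
This matrix is symmetric, and we fix $\lambda$ so large that it is positive definite.

Identify opposite faces of the cube $[-R-2,R+2]^N$ and apply Lemma 1 on the product of the resulting torus with $M\times Z$. Compose the embedding with the isometric immersion $(\xi_j)_{j\le q}\mapsto(\cos\xi_j,\sin\xi_j)_{j\le q}$. On $\{|x|<R+2\}$ this gives a $C^{r-2}$ map $\Phi$ with
$$|\Phi|^2=q,\qquad\partial_i\Phi\cdot d\Phi=\theta_i,\qquad W\Phi\cdot d\Phi=\theta_0 .$$

Set $w_2=\chi\Phi$, extended by zero. Since $\Phi\cdot d\Phi=0$ and $\chi=1$ on the support of $\gamma$,
$$\partial_iw_2\cdot dw_2=\lambda\chi^2dx_i+\gamma_i\beta+q\,\partial_i\chi\,d\chi,$$
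$$Ww_2\cdot dw_2=\lambda\chi^2\beta+\Big(\sum_i\partial_i\gamma_i\Big)\beta+\gamma .$$
Identity (2) now yields
$$\mathcal Hw_2\cdot dw_2=-\gamma-\lambda\chi^2\beta+q\,\Delta\chi\,d\chi+d\Big(\lambda\chi^2+\tfrac q2|\nabla\chi|^2-\tfrac12\sum_i|\partial_iw_2|^2\Big).$$
Because $\chi$ is radial and constant near the origin, $\Delta\chi\,d\chi$ is the differential of a smooth radial function that vanishes for $|x|\ge R+1$. Therefore
$$\mathcal Hw_2\cdot dw_2=dv_1-\gamma-\lambda\chi^2\beta, \tag{14}$$
where $v_1\in C^{r-3}$ is supported in $\{|x|\le R+1\}$.

**Step 3: a block that supplies the energy.** Regard $\chi$ as a function on $\mathbb S^N$ by setting $x=y/\varepsilon$ for $\varepsilon>0$ and extending by zero. Choose $\delta>0$ with $\delta\chi^2/\varepsilon^2\le1/4$.

Repeat the proof of Theorem 2 with $\mu=0$, replacing $\eta_0$ in (8) by $\eta_0-\delta\chi^2\varepsilon^{-2}\beta$. By (9), the matrix remains positive definite. By (10), the form $F\cdot dU$ acquires the additional term $\delta\chi^2\varepsilon^{-1}\beta$. After multiplying $U$ by $\sqrt{\lambda/\delta}$, we have
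$$F\cdot dU=dv+\lambda\chi^2\varepsilon^{-1}\beta$$
for some smooth $v$ on $S$.

Let $F'$ be the unique vector field tangent to $U(S)$ with $F'\cdot dU=\lambda\chi^2\varepsilon^{-1}\beta$. Theorem 1 gives a smooth $V_1$ with $\nabla V_1\circ U=F-F'$. Put $w_3=U\circ J$. By (6),
$$\mathcal Hw_3=\nabla V_1(w_3)+F'\circ J,\qquad(F'\circ J)\cdot dw_3=\lambda\chi^2\beta . \tag{15}$$

**Step 4: the potential.** On the target space of $\mathcal U$, with block coordinates $(q_0,q_1,q_2,q_3)$, define
$$V_*=\tfrac\Lambda2|q_1|^2+V_1(q_3).$$
By (13) and (15),
$$\mathcal H\mathcal U-\nabla V_*(\mathcal U)=\mathcal E:=(\mathcal Hh,\ -\chi_0\iota,\ \mathcal Hw_2,\ F'\circ J).$$
The residual $\mathcal E$ is of class $C^{r-4}=C^k$ and is supported in $\{|x|\le R+1\}$. By (14) and (15),
$$\mathcal E\cdot d\mathcal U=\gamma+(dv_1-\gamma-\lambda\chi^2\beta)+\lambda\chi^2\beta=dv_1 .$$

The map $\mathcal U$ is $C^{k+2}$. It is an embedding on $\{|x|\le R+2\}$, because $w_3$ embeds the variables $(x,p)$ and $w_1(x,\cdot)$ embeds $z$. Furthermore, the image of $\{|x|\ge R+2\}$ lies at positive distance from the image of $\{|x|\le R+1\}$. Indeed, the coordinate $\varepsilon=\langle x\rangle^{-1}$ separates the two sets in the compact manifold $S$, which $U$ embeds.

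Apply Theorem 1 on $\{|x|<R+2\}$, with a support that avoids the image of $\{|x|\ge R+2\}$. We obtain $V_2\in C^k_c$ with $\nabla V_2\circ\mathcal U=\mathcal E$ on all of $\Sigma$. Let $V$ be $V_*+V_2$, cut off outside a ball whose interior contains the range of $\mathcal U$. Then $\mathcal H\mathcal U=\nabla V(\mathcal U)$, and so
$$u_{p,z}(x,t)=\mathcal U(x,b_tp,\varphi_tz)$$
is a bounded entire solution of (1) with the required first components.

Finally, restrict $p$ to the torus $\{\sigma=0\}$. The map $(p,z)\mapsto[u_{p,z}](0)$ is continuous, intertwines the flows, and is injective because $u_{p,z}(0,0)$ determines $(p,z)$. By compactness, it is a homeomorphism onto its image. $\square$
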